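# Fitting Default Rules with a Joint Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

An incomplete example can be classified by asking a joint distribution which class is more likely, given the observed attributes. This paper asks how many default rules a single joint distribution can obey.

Take $n$ boolean attributes, form descriptions by hiding each attribute of a uniformly random object independently with a fixed probability $p\in(0,1)$, and assign the descriptions random classes. We find the answer for every $p$ as $n\to\infty$. For $0.2346\ldots<p<0.4273\ldots$ there is a sharp threshold at $(2+o(1))2^n$ rules. For all other $p$, fitting fails earlier, at order $n^{-1/3}(p^3+(1-p)^3/4)^{-n/3}$ rules, and at that scale the only obstruction is, with high probability, a violation of inheritance among three rules. We also show that joint distributions represent $((e+o(1))(3/2)^n)^{2^n}$ distinct classifiers.

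## 1 Introduction

A classifier for incomplete examples on $n$ boolean attributes must settle $3^n$ default rules, one for each partial description. Schuurmans and Greiner (1997) compare several ways of representing these rules. One can impute fixed values and apply an ordinary classifier (IM), consult a joint distribution (JT), or list the rules directly (DR). They observe that IM $\subset$ JT $\subset$ DR strictly, and that JT classifiers must respect an *inheritance* constraint. For example, if green plants and non-green plants are both photosynthetic by default, then so are plants.

The inclusions do not say how much a joint distribution can express. Suppose default rules arrive one at a time. When does it become impossible to find a distribution that agrees with all of them, and why? There are two evident candidates. The first is local: three rules may violate inheritance. The second is global: the rules are linear inequalities in $2^n$ unknowns, and there may be too many of them. Between these extremes lie many other linear relations among descriptions, of widely varying sizes, and any of them might cause an earlier failure.

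We show that for random rules under independent blocking, none of the intermediate relations matters. Fitting continues until one of the two evident obstructions appears, and the blocking rate decides which comes first. The global obstruction comes first only for an interval of rates around $1/3$. In that interval a joint distribution stores two rules per degree of freedom, as many as if the descriptions were in general position.

**Overview:** Section 2 describes JT classifiers as regions of a hyperplane arrangement. Section 3 defines random rule sets and states the main result. Section 4 proves the underlying theorem on linear independence, and Section 5 deduces the main result and a consequence for learning. Section 6 counts JT classifiers, and Section 7 concludes.

**Related Work:** The capacity of two patterns per weight is due to Cover (1965), for points in general position. Descriptions are not in general position, since each lies in $n$ dependent triples. Zuev (1989) overcame a similar difficulty in counting threshold functions by studying the spans of random subsets. His estimate was sharpened by Kahn, Komlós and Szemerédi (1995) and extended to polynomial threshold functions by Baldi and Vershynin (2019). Section 6 follows Zuev's strategy, with a new independence theorem as its input.

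A description corresponds to a tensor product of $n$ vectors in $\mathbb R^2$. Independence of random tensors, up to nearly the full dimension, is known when the order is $o(\sqrt{k/\log k})$, where $k$ is the dimension of each factor (Abbe, Shpilka and Wigderson, 2015; Vershynin, 2020). Luh (2026) reaches the exact dimension for boolean tensor powers of fixed order. Here the factors have dimension two and the order grows. Repeated descriptions then occur in abundance, and the conclusion itself depends on $p$. The symmetry method for erasure codes (Kudekar et al., 2017) treats codes of constant rate, while the corresponding code here has rate $(2/3)^n$. We know of no earlier determination of the capacity or the number of JT classifiers.

Three tools in Section 4 are borrowed. We rescale vectors to isotropic position, as in Forster (2002). We track a random process against a deterministic trajectory, as in Wormald (1995). We also use the matrix exponential bound of Ahlswede and Winter (2002).

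## 2 Joint-distribution classifiers

Let $X_n=\{0,1\}^n$ be the set of objects and $X_n^*=\{0,1,*\}^n$ the set of descriptions. A *missing-data classifier* (MDC) is a function $d:X_n^*\to\{0,1\}$. A *default rule* assigns a class to one description.

For $a\in X_n^*$, let $\mathbf 1_a\in\mathbb R^{X_n}$ be the indicator vector of the completions of $a$. Given a distribution $\mathrm P_{XC}$ on $X_n\times\{0,1\}$, put $w(x)=\mathrm P_{XC}(x,1)-\mathrm P_{XC}(x,0)$. Class 1 is the more likely class for $a$ exactly when $\langle w,\mathbf 1_a\rangle>0$. Up to a positive factor, every $w\in\mathbb R^{X_n}$ arises in this way.

**Definition 1 (Realizability)** *The class $\mathrm{JT}_n$ consists of the MDCs of the form "$d(a)=1$ iff $\langle w,\mathbf 1_a\rangle>0$". A set of rules is* realizable *if some $d\in\mathrm{JT}_n$ obeys all of them.*

Forbidding ties gives the same class, since subtracting a small constant from $w$ removes them. Thus the number $\mathrm{reg}(R)$ of realizable labelings of a nonempty set $R\subseteq X_n^*$ is the number of regions cut out by the hyperplanes $\mathbf 1_a^\perp$, $a\in R$. We apply the words *span*, *rank* and *independent* to descriptions through the vectors $\mathbf 1_a$. Three classical facts will be used.

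- **(F1)** $\mathrm{reg}(R)\le 2\sum_{i<2^n}\binom{|R|-1}{i}$ (Cover, 1965).
- **(F2)** $\mathrm{reg}(R)=\sum_{S\subseteq R}(-1)^{|S|-\mathrm{rank}(S)}$ (Winder, 1966; Zaslavsky, 1975).
- **(F3)** $\mathrm{reg}(R)$ is at least the number of distinct subspaces spanned by subsets of $R$ (Zuev, 1989; see Baldi and Vershynin, 2019, Lemma 2.2).

**Definition 2 (Fork)** *A* fork *is a set of three descriptions that agree on all attributes but one, where they take the values $0$, $1$ and $*$. The first two are the* children *and the third is the* parent. *A labeling* violates *the fork if the children receive one class and the parent receives the other.*

The parent's vector is the sum of the children's vectors, so a violated fork is never realizable. This is the form of the inheritance constraint that we use.

## 3 Fitting random default rules

### 3.1 Formal model

Fix $p\in(0,1)$ and put $q=1-p$. Choose an object uniformly and hide each attribute independently with probability $p$. The resulting description has the product distribution $\pi$ that gives each attribute the values $0,1,*$ with probabilities $q/2,q/2,p$. Write $\pi_{\max}=\max_a\pi(a)=\max(p,q/2)^n$.

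**Definition 3 (Random rules)** *The rule set $\mathcal R_m$ is obtained by drawing $m$ descriptions independently from $\pi$ and labeling them with a uniformly random MDC.*

Distinct descriptions thus receive independent fair labels, and a repeated description keeps its label. Throughout, $p$ is fixed and $n\to\infty$, constants may depend on $p$, and "w.h.p." means with probability tending to 1. Put

$$\sigma=p^3+q^3/4,\qquad \lambda(m)=\tfrac1{16}\,pq^2\,n\,m^3\sigma^{n-1}.$$

Note that $\sum_a\pi(a)^3=\sigma^n$. We have $\sigma<1/8$ exactly when $p_-<p<p_+$, where $p_-=0.2346\ldots$ and $p_+=0.4273\ldots$ are the roots of $6p^3+6p^2-6p+1$ in $(0,1)$.

**Proposition 1 (Capacity)**

(a) *Let $p_-<p<p_+$. There is a constant $\gamma>0$ such that $\mathcal R_m$ is w.h.p. realizable if $m\le(2-2^{-\gamma n})2^n$, and w.h.p. not realizable if $m\ge(2+2^{-\gamma n})2^n$. Moreover, w.h.p. the first $3\cdot2^n$ draws contain no fork.*

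(b) *Let $p\le p_-$ or $p\ge p_+$. If $\lambda(m)\to\lambda\in[0,\infty]$, then the probability that $\mathcal R_m$ is realizable tends to $e^{-\lambda}$. If $\lambda<\infty$, then w.h.p. $\mathcal R_m$ is realizable if and only if it violates no fork.*

For example, at $p=1/2$ the capacity has order $n^{-1/3}(32/5)^{n/3}$, where $(32/5)^{1/3}\approx1.857$. Figure 1 collects the two cases.

| Blocking rate | Rules that can be fitted | Obstruction |
|---|---|---|
| $p_-<p<p_+$ | $(2+o(1))\,2^n$ | too many inequalities |
| all other $p$ | $\Theta(n^{-1/3}\sigma^{-n/3})$ | one violated fork |

Figure 1: Capacity of joint distributions for random rules

## 4 Linear independence

The aim of this section is to show that forks account for all dependencies among the distinct drawn descriptions. Inequalities that follow from exponential decay in $n$ are asserted only for large $n$.

### 4.1 Choosing coordinates

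**Lemma 1** *There are unit vectors $v_a\in\mathbb R^{2^n}$ with the same independent subsets as the $\mathbf 1_a$, constants $\kappa\in(0,1)$ and $\omega>0$, and a real number $N\le2^n$, such that:*

1. *$|\langle v_a,v_b\rangle|\le\kappa^{\mathrm{dist}(a,b)}$, where $\mathrm{dist}$ is Hamming distance;*
2. *$\sum_a\pi(a)v_av_a^{\top}\preceq I/N$;*
3. *$\rho:=N\pi_{\max}=2^{-\omega n}$;*
4. *$N=2^n$ if $p<1/2$, and $N\ge\sigma^{-n/3}$ if $\sigma\ge1/8$.*

*Proof.* For an acute angle $\alpha$, let
$$\phi_0=(\cos\alpha,\sin\alpha),\qquad\phi_1=(\cos\alpha,-\sin\alpha),\qquad\phi_*=(1,0),$$
and put $v_a=\phi_{a_1}\otimes\cdots\otimes\phi_{a_n}$. Let $T$ map the standard basis of $\mathbb R^2$ to $\phi_0,\phi_1$. Since $\phi_0+\phi_1=2\cos\alpha\,\phi_*$, the vector $v_a$ is a positive multiple of $T^{\otimes n}\mathbf 1_a$. Item 1 holds with $\kappa=\max(\cos\alpha,|\cos2\alpha|)$.

The matrix in item 2 is the $n$th tensor power of $\mathrm{diag}(\Lambda,1-\Lambda)$, where $\Lambda=p+q\cos^2\alpha$ can be any number in $(p,1)$. Choose $\Lambda=1/2$ if $p<1/2$, and choose $p<\Lambda<\sigma^{1/3}$ otherwise. In both cases $\Lambda\ge1/2$ and $\Lambda>\max(p,q/2)$. Items 2–4 follow with $N=\Lambda^{-n}$. ∎

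All Gram matrices below are formed from the $v_a$ or their projections. The next lemma is a standard large-values argument.

**Lemma 2** *Let $\tau=2^{-tn}$ for a constant $t>0$. For every vector $u$ with $\|u\|\le1$, at most $2^{\eta(t)n}$ descriptions satisfy $|\langle u,v_a\rangle|\ge\tau$, where $\eta(t)\to0$ as $t\to0$.*

*Proof.* Let $r=O(tn)$ be the least integer with $\kappa^r\le\tau^2/2$. Among the descriptions in question, take a maximal set $A$ with pairwise distances greater than $r$. With suitable signs,
$$\tau^2|A|^2\le\Big\|\sum_{a\in A}\pm v_a\Big\|^2\le|A|+|A|^2\tau^2/2,$$
so $|A|\le2/\tau^2$. By maximality, the number of descriptions in question is at most $2\tau^{-2}\sum_{i\le r}\binom ni2^i$, which has the stated form. ∎

### 4.2 Reducing to small sets

We first show that any dependency can be traced to a bounded number of draws that are already nearly dependent.

**Proposition 2** *There is an integer $K=K(p)$ such that the following holds for every sufficiently small $\gamma>0$, with $\delta=2^{-\gamma n}$. If $m\le(1-\delta)N$, then w.h.p. the $m$ draws can be divided into* kept *and* discarded *draws so that:*

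- *the kept draws are independent;*
- *each discarded draw, together with some set of at most $K-1$ kept draws, has Gram determinant less than $\delta$.*

*Proof.* Put
$$L=\lceil4/\omega\rceil,\quad K=L^L,\quad\theta=\delta^{K+2},\quad\tau=\delta^{K+5},\quad\xi=\delta^5.$$
Let $H$ be the bound of Lemma 2 for this $\tau$. Take $\gamma<1$ small enough that
$$H\rho\le2^{-\omega n/2}\qquad\text{and}\qquad2nH\rho\le\delta^2\theta.\tag{1}$$

Number the draws $a_0,\dots,a_{m-1}$ and process $a_j$ at step $j$. Let $Q_j$ be the orthogonal projection onto the complement of the span of the vectors kept before step $j$, and put $D_j(b)=\|Q_jv_b\|^2$. Step $j$ keeps $a_j$ if $D_j(a_j)\ge\theta$ and discards it otherwise. The kept draws are then independent.

Say that step $j$ *disturbs* a description $b$ if it keeps $a_j$ and $|\langle Q_jv_{a_j},v_b\rangle|\ge\tau$. By Lemma 2, each step disturbs at most $H$ descriptions. Since $Q_j$ is symmetric, Lemma 2 also shows that, given the past, step $j$ disturbs a fixed $b$ with probability at most $H\pi_{\max}$.

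Parts (A)–(C) establish three events that hold w.h.p. Parts (D)–(F) are deterministic.

**(A) Each step has few ancestors.** Draw an arrow from step $i$ to step $j>i$ if step $i$ disturbs $a_j$. The *ancestors* of step $j$ are the earlier steps with a directed path to $j$. All ancestors keep their draws.

The probability that some description is disturbed by $L$ steps is at most $3^n(mH\pi_{\max})^L$. The probability of a path with $L$ arrows is at most $m(mH\pi_{\max})^L$, because each draw on the path must fall in a set of size at most $H$ that was fixed earlier. By (1), $(mH\pi_{\max})^L\le4^{-n}$. So w.h.p. neither event occurs, and each step has at most $\sum_{i=1}^{L-1}(L-1)^i\le K-1$ ancestors.

**(B) Disturbed descriptions carry little weight.** Put
$$Z_j=\frac1{H\pi_{\max}}\sum_{b\text{ disturbed by step }j}\pi(b)v_bv_b^\top .$$
Then $0\preceq Z_j\preceq I$, and $\mathbb E[Z_j\mid\text{past}]\preceq I/N$ by Lemma 1. The Golden–Thompson inequality $\mathrm{tr}\,e^{Y+Z}\le\mathrm{tr}(e^Ye^Z)$, together with $e^{Z_j}\preceq I+2Z_j$, gives
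$$\mathbb E\,\mathrm{tr}\exp\Big(\sum_jZ_j\Big)\le2^n(1+2/N)^m\le e^22^n .$$
Hence $\|\sum_jZ_j\|\le2n$ w.h.p. Let $B_j$ be the set of descriptions disturbed before step $j$. By (1), w.h.p. for all $j$,
$$\sum_{b\in B_j}\pi(b)v_bv_b^\top\preceq\frac{\delta^2\theta}{N}\,I.\tag{2}$$

**(C) Small losses concentrate.** For $0\le j\le m$, put $f_j=1-\delta/2-j/N$, so that $f_j\ge\delta/2$. Call $j$ *sound* if (2) holds for $j$ and $D_j(b)\ge f_j$ for all $b\notin B_j$. Soundness depends only on the draws before step $j$.

Consider a tuple $\mathbf b=(b_1,\dots,b_s)$ with $s\le K$. Let $u_j(\mathbf b)$ be the unit vector along the component of $Q_jv_{b_s}$ orthogonal to $Q_jv_{b_1},\dots,Q_jv_{b_{s-1}}$, or $0$ if this component vanishes. Define the loss
$$\ell_j(\mathbf b)=\langle u_j(\mathbf b),v_{a_j}\rangle^2/D_j(a_j)$$
if $a_j$ is kept, and $\ell_j(\mathbf b)=0$ otherwise. Let $y_j(\mathbf b)=\min(\ell_j(\mathbf b),\xi)$ if $j$ is sound, and $y_j(\mathbf b)=0$ otherwise.

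Split the expectation according to whether $a_j\in B_j$. Lemma 1 and (2) give
$$\mathbb E[y_j(\mathbf b)\mid\text{past}]\le\frac1{Nf_j}+\frac{\delta^2}N\le\ln\frac{f_j}{f_{j+1}}+\frac{\delta^2}N .$$
The conditional means of $y_0,\dots,y_{j-1}$ therefore sum to at most $\mu_j=\ln(f_0/f_j)+\delta^2\le n$.

For $0\le y\le\xi$ we have $e^{\delta^2y/\xi}\le1+(\delta^2+\delta^4)y/\xi$. Multiplying conditional expectations and applying Markov's inequality yields
$$\Pr\Big[\sum_{i<j}y_i(\mathbf b)>(1+\delta^2)\mu_j+\delta^2\Big]\le e^{-\delta^4/\xi}=e^{-1/\delta}.$$
There are only $2^{O(n)}$ choices of $\mathbf b$ and $j$. So w.h.p., for all of them,
$$\sum_{i<j}y_i(\mathbf b)\le\ln(f_0/f_j)+\delta/4.\tag{3}$$

**(D) How determinants change.** Assume from now on that the events in (A)–(C) hold. For a tuple $\mathbf b$ as above, let $U_i$ be the span of $Q_iv_{b_1},\dots,Q_iv_{b_s}$, and put $\Delta_i=\sum_{k\le s}\ell_i(b_1,\dots,b_k)$. The nonzero vectors $u_i(b_1,\dots,b_k)$ form an orthonormal basis of $U_i$. Thus, if $a_i$ is kept, $\Delta_iD_i(a_i)$ is the squared length of the projection of $v_{a_i}$ onto $U_i$. We need two claims.

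*Claim 1. Let $J\subseteq\{0,\dots,j-1\}$ consist of sound indices with $\Delta_i\le\xi$. Then $\prod_{i\in J}(1-\Delta_i)\ge f_j^{\,s}$.*

No loss at these indices is truncated, and $-\ln(1-\Delta_i)\le(1+\xi)\Delta_i$. By (3), the negative logarithm of the product is at most $s(\ln(f_0/f_j)+\delta/2)$. This is at most $s\ln(1/f_j)$, because $\ln f_0\le-\delta/2$.

*Claim 2. Suppose $S\subseteq\{b_1,\dots,b_s\}$, and the vectors $Q_iv_b$, $b\in S$, span $U_i$ and have Gram determinant at least $\theta$. If step $i$ disturbs no member of $S$, then it multiplies this determinant by $1-\Delta_i$, and $\Delta_i\le\xi$.*

If $a_i$ is discarded, nothing changes and $\Delta_i=0$. Otherwise, let $\Gamma$ be the Gram matrix and put $z_b=\langle Q_iv_b,v_{a_i}\rangle$. The step replaces $\Gamma$ by $\Gamma-zz^\top/D_i(a_i)$. This multiplies the determinant by $1-z^\top\Gamma^{-1}z/D_i(a_i)=1-\Delta_i$. All eigenvalues of $\Gamma$ are at most $K$, so the least is at least $\theta/K^{K-1}$. Since $|z_b|<\tau$, we obtain $\Delta_i\le K^K\tau^2/\theta^2=K^K\delta^6\le\xi$.

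**(E) Every index is sound.** We use induction on $j$. Let $b\notin B_j$. For each $i<j$, soundness gives $D_i(b)\ge f_i\ge\theta$, and step $i$ does not disturb $b$. Claims 2 and 1, applied to the tuple $(b)$, give
$$D_j(b)=\prod_{i<j}(1-\Delta_i)\ge f_j .$$

**(F) Conclusion.** Fix a step $j$, and let $A$ consist of $j$ and its ancestors. Let $\mathbf b$ list the draws of these steps, so that $s=|A|\le K$. Suppose these draws have Gram determinant at least $\delta$. It suffices to show that $a_j$ is kept.

For $i\le j$, let $G_i$ be the Gram determinant of the vectors $Q_iv_{a_k}$ with $k\in A$ and $k\ge i$. These vectors span $U_i$, since $Q_i$ annihilates the draws of earlier ancestors. We show by induction on $i$ that
$$G_i\ \ge\ \delta\prod_{k<i,\ k\notin A}(1-\Delta_k)\ \ge\ \delta f_i^{\,s}\ \ge\ \theta,$$
with $\Delta_k\le\xi$ in every factor. The case $i=0$ holds by assumption. For $i<j$ there are two possibilities.

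- If $i\in A$, then $a_i$ is kept. The base-times-height formula gives $G_{i+1}=G_i/D_i(a_i)\ge G_i$.
- If $i\notin A$, then step $i$ disturbs no $a_k$ with $k\in A$ and $k>i$, since otherwise it would be an ancestor. Claim 2 gives $G_{i+1}=G_i(1-\Delta_i)$ with $\Delta_i\le\xi$.

This proves the first inequality for $i+1$. The second follows from Claim 1 and (E), and the third from $f_{i+1}\ge\delta/2$. Finally, $D_j(a_j)=G_j\ge\theta$, so $a_j$ is kept. ∎

### 4.3 Identifying the small sets

**Proposition 3** *Let $\delta$ be as in Proposition 2. Suppose $m\le(1-\delta)N$ and $m^3\sigma^n=O(1)$. Then w.h.p. the forks in the set of drawn descriptions are pairwise disjoint, and deleting any one description from each leaves an independent set.*

*Proof.* We first find a constant $g>0$ that bounds from below the least Gram eigenvalue of any set of at most three distinct descriptions, other than a fork. For one or two descriptions, $1-\kappa$ will do.

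Three descriptions that do not form a fork vary on at least two attributes. We can therefore choose two attributes, with the descriptions varying on each, on which their restrictions remain distinct. These restrictions give three pairwise nonparallel rank-one $2\times2$ matrices. If they were dependent, each would be a combination of the other two with nonzero coefficients. Such a combination has rank two when the two restrictions differ on both attributes. So every pair would agree on some attribute, and then all three would agree on one attribute, a contradiction.

There are finitely many such restricted triples, so their Gram matrices are all at least $gI$ for some $0<g\le1-\kappa$. The full Gram matrix is the entrywise product of the restricted one with a positive semidefinite matrix whose diagonal entries are 1. By the Schur product theorem it is also at least $gI$.

Now choose a constant $r\ge1$ with $K\kappa^r\le g/2$, and call two descriptions adjacent if their distance is at most $r$. For fixed $t\ge4$, each description lies in $n^{O(1)}$ connected $t$-sets. Bounding each product by the $t$th power of its largest factor gives
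$$\sum_{S\text{ connected},\ |S|=t}\ \prod_{a\in S}m\pi(a)\ \le\ n^{O(1)}m^t\sum_a\pi(a)^t\ \le\ n^{O(1)}\rho^{\,t-3}m^3\sigma^n,\tag{4}$$
which is exponentially small. So w.h.p. no connected set of four descriptions is drawn. In particular, the drawn forks are disjoint.

Any fork-free set of at most $K$ distinct drawn descriptions now splits into components of size at most three. Inner products between components are at most $\kappa^r$ in absolute value. The least Gram eigenvalue of the set is therefore at least $g/2$, and its Gram determinant is at least $(g/2)^K>\delta$.

By Proposition 2, every discarded draw must then repeat a kept description or form a fork with two kept descriptions. No fork is kept in its entirety. Hence the kept set is the drawn set with exactly one member of each fork removed. Any two members of a fork span the same plane, so it does not matter which member is removed. ∎

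## 5 Capacity

We can now prove Proposition 1. Realizability can only be lost as $m$ increases, a fact we use in both parts.

*Proof of Proposition 1(a).* Here $p<1/2$, so $N=2^n$. Take $\delta=2^{-\gamma n}$ as in Proposition 2, with $\gamma<\min(\omega,1/2)$. We prove the thresholds with $4\delta$ in place of $2^{-\gamma n}$, which suffices after halving $\gamma$.

The expected number of forks among $3N$ draws is $O(n(8\sigma)^n)=o(1)$. This proves the last assertion. Together with Proposition 3, it also shows:

$(\dagger)$ W.h.p. the distinct descriptions among $\lfloor(1-\delta)N\rfloor$ draws are independent.

Let $m\le(2-4\delta)N$, let $R$ be the set of drawn descriptions, and let $S$ be a uniformly random subset of $R$. By (F2),
$$\Pr[\mathcal R_m\text{ is realizable}]=\mathbb E\big[2^{-|R|}\mathrm{reg}(R)\big]=\mathbb E(-1)^{|S|-\mathrm{rank}(S)}\ge1-2\Pr[S\text{ is dependent}].$$
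To generate $S$, toss a fair coin for each draw, and include a description when its first occurrence receives heads. The draws receiving heads are independent samples from $\pi$. Since $\delta N/\sqrt N\to\infty$, w.h.p. there are at most $(1-\delta)N$ of them. By $(\dagger)$, $S$ is independent w.h.p.

For the other direction, let $m=\lceil(2+4\delta)N\rceil$. The expected number of draws that repeat an earlier one is at most $m^2\pi_{\max}\le9\rho N=o(\delta N)$. So $|R|\ge(2+3\delta)N$ w.h.p. Given such an $R$, (F1) bounds the probability of realizability by $\Pr[\mathrm{Bin}(|R|-1,1/2)<N]$, which tends to 0. ∎

*Proof of Proposition 1(b).* Suppose $\lambda(m)$ is bounded. Then $m^3\sigma^n=O(1/n)$, and Lemma 1 gives $m=o(N)$. So Proposition 3 applies.

Assume its conclusion holds and no fork is violated. Delete the parent of each fork. The remaining descriptions are independent, so we may prescribe $\langle w,\mathbf 1_a\rangle$ on them freely, with the signs their labels require. If the children of a fork have equal labels, the parent then receives the right sign. If they have different labels, give the larger magnitude to the child that agrees with the parent. Thus w.h.p. $\mathcal R_m$ is realizable exactly when the number $V$ of violated forks is zero.

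It remains to show that $V$ is asymptotically Poisson when $\lambda(m)\to\lambda\in(0,\infty)$. Here $m\to\infty$ and $m\pi_{\max}\le\rho$. Hence a set $S$ of bounded size is drawn with probability $(1+o(1))\prod_{a\in S}m\pi(a)$, uniformly in $S$. A drawn fork is violated with probability $1/4$. Give each fork $F$ the weight $\frac14\prod_{a\in F}m\pi(a)$. These weights sum to
$$\tfrac14\,m^3\,n\,(q/2)^2p\,\sigma^{n-1}=\lambda(m).$$

Consider the $k$th factorial moment of $V$. Each fork meets at most $3n$ forks, and each weight is at most $\rho^3$. So $k$-tuples of disjoint forks contribute $\lambda^k+o(1)$. For any other tuple of distinct forks, split the union into groups of overlapping forks. Some group is a connected set of at least five descriptions, and its total contribution is exponentially small by (4). Each other group contributes a bounded factor. All factorial moments therefore converge to those of a Poisson variable with mean $\lambda$, and $\Pr[V=0]\to e^{-\lambda}$.

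The cases $\lambda=0$ and $\lambda=\infty$ follow by monotonicity. ∎

**Learning with the wrong bias:** Schuurmans and Greiner (1997) warn against joint distributions when blocking may depend arbitrarily on the object and its class. Proposition 1 shows how long this error can remain invisible in the training data.

Given an MDC $d$, draw a uniform object, block it independently to obtain $a$, and give it the class $d(a)$. This example distribution is allowed under arbitrary blocking: take as the blocking process the conditional law of $a$ given the object and its class.

**Corollary 1** *Let $p_-<p<p_+$, fix $\epsilon>0$, and choose $d$ uniformly at random. W.h.p. every classifier in $\mathrm{JT}_n$ has error at least $1/2-o(1)$ on the example distribution of $d$. Nevertheless, w.h.p. one of them fits $(2-\epsilon)2^n$ random training examples without error, while none fits $(2+\epsilon)2^n$.*

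*Proof.* The training examples form $\mathcal R_m$, so the second assertion is Proposition 1(a). For the first, the error of a fixed classifier is a sum of independent fair bits with weights $\pi(a)$. By Hoeffding's inequality it falls below $1/2-\rho^{1/4}$ with probability at most $\exp(-2\rho^{1/2}/\pi_{\max})=\exp(-2^{n+1}\rho^{-1/2})$. By (F1), there are only $e^{O(n2^n)}$ classifiers in $\mathrm{JT}_n$, so a union bound applies. ∎

## 6 Counting classifiers

At $p=1/3$ the distribution $\pi$ is uniform, and this rate lies between $p_-$ and $p_+$. This allows us to count $\mathrm{JT}_n$ itself.

**Proposition 4** *For some absolute constant $\gamma>0$,*
$$\log_2|\mathrm{JT}_n|=2^n\Big(n\log_2\tfrac32+\log_2e+O(2^{-\gamma n})\Big).$$

*Proof.* Write $M=3^n$ and $N=2^n$. By Stirling's formula,
$$\ln\binom MN=N\ln(M/N)+N+O(N^2/M+n).$$
It therefore suffices to show that $\ln|\mathrm{JT}_n|=\ln\binom MN+O(n\delta N)$ for an exponentially small $\delta$. The upper bound follows from (F1), which gives $|\mathrm{JT}_n|\le2N\binom MN$.

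For the lower bound, take $p=1/3$ and $\delta$ as in Section 5, with $\delta^2\ge(3/4)^n$. Put $k=\lfloor(1-4\delta)N\rfloor$ and $h=\lceil\delta N\rceil$. By $(\dagger)$ and the bound on repeated draws, $k+h$ descriptions sampled uniformly without replacement are independent w.h.p.

Call a $k$-set *good* if it is independent and spans at most $M/h$ other descriptions. If the first $k$ samples span more than $M/h$ others, the next $h$ samples avoid them all with probability at most $(1-1/h)^h\le1/e$. Hence at least half of all $k$-sets are good.

The span of a good set contains at most $k+M/h$ descriptions, so it is the span of at most $M^{M/h}$ good sets. By (F3),
$$|\mathrm{JT}_n|\ \ge\ \frac12\binom Mk M^{-M/h}\ \ge\ \frac12\binom MN M^{-(N-k)-M/h}.$$
Both $N-k$ and $M/h$ are $O(\delta N)$. ∎

Figure 2 sets this count beside the immediate counts for the other two representations.

| Representation | $\log_2$ of the number of classifiers |
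|---|---|
| IM | $2^n+O(n)$ |
| JT | $2^n\big(n\log_2\frac32+\log_2e+o(1)\big)$ |
| DR | $3^n$ |

Figure 2: Sizes of the classes IM $\subset$ JT $\subset$ DR

Only the signs of the probability differences matter to a classifier, so one might hope to manage with a much smaller probabilistic model. The exact leading constant rules out even a constant-factor saving for almost all JT classifiers.

**Corollary 2** *Fix $\epsilon\in(0,1)$. Consider a model in which each $\mathrm P_{XC}(x,c)$ is a polynomial of degree $n^{O(1)}$ in at most $(1-\epsilon)2^n$ real parameters, such as a Bayes net or Bernoulli mixture of that size. It represents at most a $2^{-\Omega(n2^n)}$ fraction of $\mathrm{JT}_n$.*

*Proof.* A list of $M\ge t$ polynomials of degree at most $D$ in $t$ variables has at most $(8eDM/t)^t$ sign patterns, zeros included (Warren, 1968; in this form, Goldberg and Jerrum, 1995). Apply this to the polynomials $\langle w,\mathbf 1_a\rangle$, with $M=3^n$ and $t=\lfloor(1-\epsilon)2^n\rfloor$. The logarithm of the bound is $(1-\epsilon)2^n(n\log_2\frac32+O(\log n))$. Now compare with Proposition 4. ∎

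## 7 Conclusion

**Research directions:** Proposition 1 assumes boolean attributes, uniformly distributed objects and a common blocking rate. With more attribute values the smallest dependent sets are larger, and it would be interesting to know whether a global regime survives. The width of the sharp threshold is also unresolved. We bound it by $2^{(1-\gamma)n}$, while points in general position would give a width of order $2^{n/2}$.

**Open Question 1** *For $p_-<p<p_+$, does the transition in Proposition 1(a) have width $\Theta(2^{n/2})$?*

**Contributions:** We determined how many random default rules a joint distribution can obey at every fixed blocking rate, and identified the obstruction in each case. Between two explicit rates the limit is two rules per degree of freedom. Elsewhere it is the first violation of inheritance. Both results rest on showing that, below the relevant threshold, forks are w.h.p. the only dependencies among the distinct drawn descriptions. The same fact gives the number of JT classifiers, and so measures the gaps in the hierarchy of Schuurmans and Greiner.

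## References

Abbe, E., Shpilka, A., and Wigderson, A. (2015). Reed–Muller codes for random erasures and errors. *IEEE Transactions on Information Theory*, 61(10):5229–5252.

Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48(3):569–579.

Baldi, P. and Vershynin, R. (2019). Polynomial threshold functions, hyperplane arrangements, and random tensors. *SIAM Journal on Mathematics of Data Science*, 1(4):699–729.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14(3):326–334.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4):612–625.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148.

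Kahn, J., Komlós, J., and Szemerédi, E. (1995). On the probability that a random ±1-matrix is singular. *Journal of the American Mathematical Society*, 8(1):223–240.

Kudekar, S., Kumar, S., Mondelli, M., Pfister, H. D., Şaşoğlu, E., and Urbanke, R. (2017). Reed–Muller codes achieve capacity on erasure channels. *IEEE Transactions on Information Theory*, 63(7):4298–4316.

Luh, K. (2026). Linear independence of random Boolean tensor powers at the dimension threshold. arXiv:2609.23858.

Schuurmans, D. and Greiner, R. (1997). Learning to classify incomplete examples. In *Computational Learning Theory and Natural Learning Systems*, volume 4, pages 87–105. MIT Press.

Vershynin, R. (2020). Concentration inequalities for random tensors. *Bernoulli*, 26(4):3139–3162.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178.

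Winder, R. O. (1966). Partitions of N-space by hyperplanes. *SIAM Journal on Applied Mathematics*, 14(4):811–818.

Wormald, N. C. (1995). Differential equations for random processes and random graphs. *Annals of Applied Probability*, 5(4):1217–1235.

Zaslavsky, T. (1975). Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. *Memoirs of the American Mathematical Society*, 154.

Zuev, Yu. A. (1989). Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Soviet Mathematics Doklady*, 39:512–513.
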